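\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\EE}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Identification and Estimation of Misclassified Multistate Models without Validation Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrections for misclassified event types usually rest on validation data and, when these come from another study, on the assumption that the two populations have the same error rates. If only the first event of each subject is analyzed, dropping this input leaves a whole function of time nonparametrically undetermined. We show that later events change the problem. We study Markov multistate models in which all transition intensities and all misclassification probabilities are unspecified functions of time. Suppose that every transition is recorded, possibly with a wrong label, and that at most one state is absorbing. For generic intensities we find the identified set exactly. It is finite-dimensional, and its dimension is the number of nested pairs of states in the transition diagram. For many diagrams the event times alone identify the model. A second graphical criterion, also necessary and sufficient, allows transitions to be missed altogether when the errors depend on the state entered. When all transitions are recorded and the model is identified, a moment estimator is root-$n$ consistent and asymptotically Gaussian without smoothness assumptions. Finally, we obtain sharp bounds on mortality in HIV programs where unreported deaths appear as gaps in care. If deaths in and out of care are equally likely to be reported, the width of these bounds decreases exponentially with the remaining follow-up.
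\end{abstract}

\section{Introduction}

Event history data are misclassified when an event is entered under the wrong type. The established remedy is to ascertain the true type in a subsample \cite{tenenbein,an}. Where this is unaffordable, the misclassification probabilities are treated as known \cite{ha} or estimated in another population \cite{mpofu}. Balanos et al.\ \cite{balanos} develop the latter approach for proportional cause-specific hazards and give a consistency theorem for a sieve pseudo-likelihood estimator. Their method needs the external probabilities to be \emph{transportable} to the main study. They examine departures from this assumption along one chosen direction, and they name multistate models with misclassified states as a topic for future work.

HIV programs in East Africa show what is at stake. A patient whose death is not reported stops attending the clinic and is recorded as having a gap in care. The predicted cumulative incidences in \cite{balanos} change with the assumed reporting rate, and there is no reason for two programs to differ in only one direction. The health records, however, continue after the first event. Patients with a real gap may return, whereas patients who have died never do. Outcomes during a gap have been analyzed with the help of tracing data \cite{gap}. We ask to what extent the later history of a subject can \emph{replace} validation.

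Three lines of work bear on this question. Continuous-time hidden Markov models are fitted without validation data, but with parametric intensities and error rates \cite{jackson,kendall}. Nonparametric identification of discrete-time hidden Markov models is known under sufficient conditions of rank type \cite{allman,gassiat,alexandrovich}, also without stationarity \cite{hushum}. These results do not say which transition diagrams are identified, or what is lost when the conditions fail. For time-homogeneous processes observed through aggregated states, equivalent minimal models are related by a similarity transformation \cite{kienker,ito,ryden,larget}, and particular diagrams have been solved algebraically \cite{radulescu}. Product-integral formulas for the law of a time-inhomogeneous aggregated process appear in \cite{ahmad}. We know of no necessary and sufficient criterion for the case in which both the intensities and the error rates are unknown functions of time.

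We give two such criteria. Theorem~\ref{t:main} lets the errors depend arbitrarily on time, covariates, and the states left and entered. It describes the entire identified set by one constant for each \emph{nested pair} of states. Outside information is therefore needed for finitely many numbers, and often for none. Theorem~\ref{t:missed} treats errors that depend on the state entered, as in \cite{balanos}, and allows any transition to go unrecorded. Theorem~\ref{t:est} provides root-$n$ inference in the first setting, and Theorem~\ref{t:hiv} solves the identification problem for the HIV care process. We borrow the idea of a similarity transformation from the work just cited, and the use of moments of past and future from spectral methods for hidden Markov models \cite{jaeger,hsu}.

Section~\ref{s:method} sets up the model and the estimator, and Section~\ref{s:theory} states their properties. Section~\ref{s:sens} derives an exhaustive sensitivity analysis for death under-reporting. Section~\ref{s:hiv} treats HIV care, and Section~\ref{s:disc} discusses limitations. The conditions and the proofs of the theorems are in the Appendix.

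\section{Methodology}\label{s:method}

\subsection{Notation}

Let $Y(t)$, $t\in[0,\tau]$, be a Markov process on $\{1,\ldots,k\}$ with $Y(0)=1$. Write $p_a(t)=P\{Y(t)=a\}$. Each transition receives a label $j\in\{0,1,\ldots,J\}$, where $j=0$ means that it is not recorded. Given the whole past, transitions from $a$ to $b$ with label $j$ have intensity $\lambda^j_{ab}(t)$. We allow $a=b$ when $j\ge1$, which represents a spurious recorded event. The analyst sees only the \emph{record}
\[
x=\{(t_1,j_1),\ldots,(t_m,j_m)\},\qquad t_1<\cdots<t_m,
\]
of the events with nonzero labels.

Everything may depend on baseline covariates $Z$. We argue conditionally on $Z$ and suppress it. The potential follow-up time $U$ is observed and conditionally independent of the labeled process, with $P(U\ge\tau\mid Z)>0$. Subjects with $U\ge\tau$ then form a random sample given $Z$, and shorter records add nothing to identification. We therefore take $U=\tau$.

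We write $e_a$ for the coordinate vectors, $\one$ for the vector of ones, and $E_{ab}=e_ae_b^T$. Functions that agree almost everywhere are regarded as equal.

\subsection{Misclassification probabilities}

The true transition intensities and the classification probabilities are
\[
\lambda_{ab}(t)=\sum_{j=0}^J\lambda_{ab}^j(t),\qquad \pi^j_{ab}(t)=\lambda^j_{ab}(t)/\lambda_{ab}(t).
\]
Prior knowledge is expressed by a \emph{diagram} $\mathcal E$, the set of possible \emph{arrows} $(a,b,j)$. A \emph{model} is any array of bounded, measurable, nonnegative intensities that vanishes off $\mathcal E$. Two models are \emph{equivalent} if they give the record the same law. A \emph{symmetry} is a permutation $\sigma$ of the states that fixes state 1 and maps each arrow $(a,b,j)$ to an arrow $(\sigma a,\sigma b,j)$. Renaming the states by a symmetry always gives an equivalent model. Misclassified competing risks are the case in which all arrows leave state 1.

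A change of parameters simplifies the likelihood. With $\lambda_a=\sum_b\lambda_{ab}$, define
\begin{equation}\label{e:A}
h_a(t)=\exp\Big\{\int_t^\tau\lambda_a(s)\,ds\Big\},\qquad
A^j_{ab}(t)=\frac{h_a(t)\lambda^j_{ab}(t)}{h_b(t)},\qquad A=\sum_{j=0}^JA^j .
\end{equation}
Then $h'=-Ah$ and $h(\tau)=\one$. Conversely, take any bounded nonnegative array $(A^j)$ that vanishes off $\mathcal E$. This differential equation has a solution $h\ge\one$, and $\lambda^j_{ab}=A^j_{ab}h_b/h_a$ is a model with $\lambda_a=-h_a'/h_a$. Hence \eqref{e:A} is a bijection between models and such arrays.

The survival factors in the density of a complete labeled path telescope, leaving $h_1(0)^{-1}\prod_iA^{j_i}_{a_{i-1}a_i}(t_i)$. Let $\Psi'=-A^0\Psi$ with $\Psi(\tau)=I$. Summing over the states and integrating out the unrecorded transitions gives the density of the record,
\begin{equation}\label{e:lik}
L(x)=\alpha B(x)\one,\qquad B(x)=B^{j_1}(t_1)\cdots B^{j_m}(t_m),
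\end{equation}
where $B^j=\Psi^{-1}A^j\Psi$ and $\alpha=e_1^T\Psi(0)/h_1(0)$. The dominating measure $\mu$ is Lebesgue measure on ordered times and counting measure on labels, with unit mass on the empty record, for which $B(x)=I$. If every transition is recorded, then $\Psi=I$ and $B^j=A^j$.

Let $\Phi(s,t)$ be the product integral of $A$ over $(s,t]$, and put $\rho(t)=e_1^T\Phi(0,t)/h_1(0)$. The same summation gives
\begin{equation}\label{e:int}
\int_{\text{records in }(s,t]}B(x)\,d\mu=\Psi(s)^{-1}\Phi(s,t)\Psi(t),\qquad
h(t)=\Phi(t,\tau)\one,\qquad p_a=\rho_ah_a .
\end{equation}

\subsection{Estimation approach}\label{s:est}

Suppose that every transition is recorded, and fix $0<s_0<s_1<\tau$. Let $\phi$ and $\psi$ be bounded $\mathbb R^k$-valued functions of the record on $[0,s_0]$ and on $(s_1,\tau]$, respectively. Let $O(s,t)$ indicate that there is no event in $(s,t]$. Let $O^j(t)$ indicate that there is exactly one event in $(s_0,s_1]$, with label $j$ and time at most $t$. Put
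\[
F=\int\phi(x)\,\alpha B(x)\,d\mu,\qquad G=\int B(y)\one\,\psi(y)^T\,d\mu,\qquad \bA^j(t)=\int_{s_0}^tA^j(s)\,ds .
\]
By \eqref{e:lik} and \eqref{e:int}, four observable moments factorize:
\begin{equation}\label{e:mom}
\begin{aligned}
H&=\EE\{\phi\,O(s_0,s_1)\psi^T\}=FG,& K^j(t)&=\EE\{\phi\,O^j(t)\psi^T\}=F\bA^j(t)G,\\
m(t)&=\EE\{\phi\,O(s_0,t)\}=Fh(t),& r(t)&=\EE\{O(t,s_1)\psi^T\}=\rho(t)G .
\end{aligned}
\end{equation}
Here $m$ is defined on $[s_0,\tau]$ and $r$ on $[0,s_1]$. If $H$ is nonsingular, the unknown functions are thus determined by one $k\times k$ matrix. For invertible $W$, define
\[
\bA^j_W=WK^jH^{-1}W^{-1},\qquad h_W=Wm,\qquad \rho_W=rH^{-1}W^{-1}.
\]
These equal $\bA^j$, $h$ and $\rho$ at $W=F^{-1}$. We estimate $W$ from the requirement that
\[
g(W)=\Big(\{(\bA^j_W)_{ab}\}_{(a,b,j)\notin\mathcal E},\ \ h_W(\tau)-\one,\ \ \{\rho_{W,a}(0)\}_{a\ne1}\Big)
\]
should vanish. The first group of components carries the $L_2[s_0,s_1]$ norm, and vectors and matrices carry the Euclidean norm. Algorithm~\ref{a:est} estimates $p_a(t)$ and $\Lambda^j_{ab}(t)=\int_{s_0}^t\lambda^j_{ab}(s)\,ds$ on $[s_0,s_1]$.

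\begin{algorithm}[ht]
\caption{Estimation without validation data}\label{a:est}
\begin{algorithmic}[1]
\Require $n$ independent records, and a fixed list of all pairs $(\phi,\psi)$ whose components are indicators of sets in countable algebras that generate the two $\sigma$-fields
\State Replace the expectations in \eqref{e:mom} by sample means, denoted by hats
\State Select the first pair $(\phi,\psi)$ with $|\det\hat H|>n^{-1/4}$
\State Let $\hat W$ minimize $\|\hat g(W)\|^2+n^{-3/4}(\|W\|^2+\|W^{-1}\|^2)$
\State Let $\hat\bA^j,\hat h,\hat\rho$ be the sample versions of $\bA^j_W,h_W,\rho_W$ at $W=\hat W$
\State \Return $\hat p_a=\hat\rho_a\hat h_a$ and $\hat\Lambda^j_{ab}(t)=\int_{(s_0,t]}(\hat h_b/\hat h_a)\,d\hat\bA^j_{ab}$
\end{algorithmic}
\end{algorithm}

\section{Identifiability and properties of the proposed estimator}\label{s:theory}

Call an ordered pair of distinct states $(c,d)$ \emph{nested} if $c\ne1$ and, for all $a,b,j$,
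\[
(a,c,j)\in\mathcal E\ \Rightarrow\ (a,d,j)\in\mathcal E,\qquad\qquad
(d,b,j)\in\mathcal E\ \Rightarrow\ (c,b,j)\in\mathcal E .
\]
In words, every way of entering $c$ is a way of entering $d$, and every way of leaving $d$ is a way of leaving $c$. For a vector $\eta$ indexed by the nested pairs, let
\[
N_\eta=I+\sum_{(c,d)\text{ nested}}\eta_{cd}(E_{cc}-E_{cd}).
\]

Conditions C1--C4 are listed in the Appendix. C1 requires every state to be reachable and at most one to be absorbing. C2 requires positive intensities on the arrows and a linear independence property that holds generically. The conditions on intensities concern only the true model. Competing models need not satisfy them.

\begin{theorem}\label{t:main}
Suppose that no arrow has label $0$ and that C1 and C2 hold. A model $\tilde\lambda$ is equivalent to the true model if and only if, after its states are renamed by a symmetry,
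\begin{equation}\label{e:orbit}
\tilde A^j(t)=N_\eta^{-1}A^j(t)N_\eta,\qquad j=1,\ldots,J,\quad t\in[0,\tau],
\end{equation}
for a constant $\eta$ with $N_\eta$ invertible. Every such $\eta$ for which \eqref{e:orbit} is nonnegative gives a model. These values include a neighborhood of zero, and distinct values give distinct models. In particular:
\begin{itemize}
\item[(a)] all transition intensities and classification probabilities are identified up to symmetry if and only if there is no nested pair;
\item[(b)] for any $t>0$, $p_b(t)$ is unaffected by $\eta$ if and only if $b$ belongs to no nested pair.
\end{itemize}
\end{theorem}

Table~\ref{tab:ex} gives examples. In its first two rows the labels of the nonfatal transitions are not used, so they may be wrong in any manner, including one that depends on the whole history. When labels name states and there is no nested pair, the restriction $\pi^b_{ab}>1/2$ used in \cite{balanos} removes the remaining symmetry.

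\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.68\linewidth}l}
\toprule
Diagram & Nested pairs\\
\midrule
All transitions between $k$ distinct states possible; one common label & none\\
Stages $1\leftrightarrow2\leftrightarrow\cdots\leftrightarrow l$, $l\ge4$, with one common label; correctly recorded death from each stage & none\\
The same with $l=3$ & $(3,1)$\\
The same with $l\ge4$, but death also carries the common label & $(c,\text{death})$, $2\le c\le l$\\
Illness--death model, with or without recovery; one common label & (ill, dead)\\
\bottomrule
\end{tabular}
\caption{The number of nested pairs is the dimension of the identified set.}\label{tab:ex}
\end{table}

Theorem~\ref{t:main} also explains the special position of competing risks. If two absorbing states can be entered from the same state with the same label, their total intensity can be divided between them arbitrarily at each time. Merging all absorbing states does not change the record, and the theorem applies to the merged diagram. For generic intensities, this division is therefore the only infinite-dimensional ambiguity.

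We next allow transitions to be missed. Let $\mathcal T$ be the set of possible transitions $(a,b)$, $a\neq b$. Write $\In(b)$ and $\Out(b)$ for the parents and children of $b$. The \emph{destination model} assumes
\begin{equation}\label{e:dest}
\lambda^j_{ab}(t)=\lambda_{ab}(t)\,\pi_{jb}(t),\qquad (a,b)\in\mathcal T,\quad j=0,1,\ldots,J,
\end{equation}
with all functions unknown. This extends the error model of \cite{balanos} with no parametric form for $\pi$. Call two distinct states \emph{twins} if each has exactly one parent and it is the same one. Let $D=\{d:\In(d)=\{1\}\}$ if state 1 has no parent, and let $D=\emptyset$ otherwise.

\begin{theorem}\label{t:missed}
In the destination model, suppose that C1, C3 and C4 hold, and consider two properties of $\mathcal T$:
\begin{itemize}
\item[(i)] there are no twins $c,d$ with $c\ne1$ and $\Out(d)\subseteq\Out(c)$;
\item[(ii)] the states in $D$ can be assigned distinct children outside $\Out(1)$.
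\end{itemize}
If both hold, all the intensities $\lambda^j_{ab}$, including those of unrecorded transitions, are identified up to symmetry. If (i) fails, there is a continuum of equivalent models. If (ii) fails and the $\pi_{0b}$ are positive, there is an infinite-dimensional family of them. If the model imposes $\pi_{0b}\equiv0$, then (i) alone is necessary and sufficient.
\end{theorem}

For example, the illness--death model with recovery is identified even if every transition, including death, may be mislabeled or missed at unknown time-varying rates. Without recovery it is identified under mislabeling, but not when transitions may also be missed.

Let $\mathcal G$ be the set of matrices $N_\eta P$, where $N_\eta$ is invertible and $P$ is the permutation matrix of a symmetry. Lemma~\ref{l:group} shows that $\mathcal G$ is a group.

\begin{theorem}\label{t:est}
Under the assumptions of Theorem~\ref{t:main}, the following hold uniformly on $[s_0,s_1]$.
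\begin{itemize}
\item[(a)] There are random $M_n\in\mathcal G$, with $M_n$ and $M_n^{-1}$ bounded in probability, such that
\[
\hat\bA^j-M_n\bA^jM_n^{-1},\qquad \hat h-M_nh,\qquad \hat\rho-\rho M_n^{-1}
\]
are $O_p(n^{-1/2})$. Hence, after renaming by a symmetry, $\hat p_b-p_b=O_p(n^{-1/2})$ for every state $b$ that belongs to no nested pair.
\item[(b)] If there is no nested pair, then after such a renaming $\sqrt n(\hat p-p,\hat\Lambda-\Lambda)$ converges weakly to a tight centered Gaussian process. The nonparametric bootstrap consistently estimates its law, if $(\phi,\psi)$ is held fixed and each replicate of $\hat W$ is renamed to be closest to $\hat W$.
\end{itemize}
\end{theorem}

The intensities in Theorem~\ref{t:est} need not even be continuous. For regression, suppose that $\lambda_{ab}(t;z)=\lambda_{0,ab}(t)\exp(\beta_{ab}^Tz)$ and that $Z$ takes finitely many values, not all in one hyperplane. Suppose also that part (b) applies at each value, with the symmetry resolved. Regressing $\log\sum_j\hat\Lambda^j_{ab}(s_1;z)$ on $(1,z)$ then gives, by the delta method, a root-$n$ asymptotically normal estimator of $\beta_{ab}$. No model for $\pi^j_{ab}(t;z)$ is involved.

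\section{Sensitivity analysis}\label{s:sens}

Within the Markov model, varying $\eta$ in \eqref{e:orbit} exhausts the explanations of the data, up to symmetry. For death under-reporting the result has a simple form.

\begin{corollary}\label{c:death}
Under the assumptions of Theorem~\ref{t:main}, let the absorbing state $k$ be death. Suppose that the only symmetry is the identity and that the nested pairs are $(c,k)$, $c\in\mathcal C$. Put $v_c(t)=P\{\text{no event in }(t,\tau]\mid Y(\tau)=c\}$. Every equivalent model satisfies
\[
\tilde p_c(\tau)=(1+\eta_{ck})p_c(\tau),\qquad
\tilde p_k(t)=p_k(t)-\sum_{c\in\mathcal C}\{\tilde p_c(\tau)-p_c(\tau)\}\,v_c(t).
\]
The identified set for the mortality $p_k(t)$ has diameter at most $\max_{c\in\mathcal C}v_c(t)$. The values $p_c(t^*)$, $c\in\mathcal C$, at any one time $t^*>0$ identify the whole model.
\end{corollary}

\begin{proof}
Under \eqref{e:orbit}, $\tilde\rho=\rho N_\eta$ and $\tilde h=N_\eta^{-1}h$. Since $h_k=1$, this gives $\tilde p_c=p_c+\eta_{ck}\rho_c$ and $\tilde p_k=p_k-\sum_c\eta_{ck}\rho_c$. Moreover $\rho_c(t)=p_c(t)/h_c(t)=p_c(\tau)v_c(t)$, which is positive for $t>0$. The formulas and the last claim follow. For the diameter, note that $\sum_c\tilde p_c(\tau)v_c(t)$ lies in $[0,\max_cv_c(t)]$.
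\end{proof}

Mortality at time $t$ is thus uncertain only to the extent that a subject who is alive at $\tau$ may have had no event since $t$. A survey of true states at a single time removes the remaining ambiguity.

\section{Application to HIV care}\label{s:hiv}

Let the states be in care (1), gap in care (2) and dead (3). The labels are $\mathsf g$ for a gap, $\mathsf r$ for a return and $\mathsf d$ for a death. The arrows are
\[
(1,2,\mathsf g),\quad(1,3,\mathsf d),\quad(1,3,\mathsf g),\quad(2,1,\mathsf r),\quad(2,3,\mathsf d),\quad(2,3,0).
\]
The first three form the competing risks problem of \cite{balanos}. An unreported death in care is recorded as a gap, while an unreported death during a gap leaves no trace. The errors thus depend on the state left and include missed transitions, so a separate result is needed.

Let $\lambda^{\mathsf g}=\lambda_{12}+\lambda_{13}^{\mathsf g}$ be the recorded hazard of a gap, and let $\theta=\lambda_{12}/\lambda^{\mathsf g}$ be the probability that a recorded gap is real. With $S(t)=\exp(-\int_0^t\lambda_1)$, the cumulative incidence of death before any gap is
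\begin{equation}\label{e:cif}
F_3(t)=\int_0^tS(s)\big[\lambda_{13}^{\mathsf d}(s)+\{1-\theta(s)\}\lambda^{\mathsf g}(s)\big]\,ds .
\end{equation}
First events identify everything in \eqref{e:cif} except $\theta$, about which they say nothing. For $v\le s$, let $q(v,s)$ be the probability that, after a gap recorded at $v$, the next recorded event falls in $(s,\tau]$. This is an observable quantity.

\begin{theorem}\label{t:hiv}
Suppose that the true intensities are continuously differentiable and that $\lambda_{12}$, $\lambda_{21}$ and $\lambda_{13}^{\mathsf d}$ are positive.
\begin{itemize}
\item[(a)] The identified set for $F_3(t)$ is an interval. Its endpoints are obtained by substituting for $\theta$ in \eqref{e:cif} the functions
\[
\theta^-(s)=q(s,s),\qquad \theta^+(s)=q(s,s)\Big\{1+\min_{v\le s}\frac{1-q(v,v)}{q(v,s)}\Big\},\qquad s<\tau .
\]
\item[(b)] Suppose also that the odds of a death being unreported are $\kappa$ times as large during a gap as in care, for a known $\kappa\ge0$. That is, the model imposes $\lambda_{23}^0\lambda_{13}^{\mathsf d}=\kappa\lambda_{13}^{\mathsf g}\lambda_{23}^{\mathsf d}$. Put
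\[
\epsilon(t)=\exp\Big\{-\int_t^\tau\big(\lambda_2+\kappa\lambda_{12}\lambda_{23}^{\mathsf d}/\lambda_{13}^{\mathsf d}\big)\Big\},\qquad
\eta^*=\min_{t}\frac{1-\theta(t)}{\theta(t)\epsilon(t)} .
\]
The equivalent models form a family indexed by $\eta\in(-1,\eta^*]$, with $\tilde\theta=\theta(1+\eta\epsilon)$. The identified interval for $F_3(t)$ has length
\[
(1+\eta^*)\int_0^tS\lambda_{12}\epsilon\ \le\ \epsilon(t)/\theta(\tau).
\]
\end{itemize}
\end{theorem}

The value $\kappa=1$ says that reporting depends only on time and covariates. It compares two kinds of death within one program and leaves the reporting probability itself unspecified. The surviving constant $\eta$ resembles the confounding of survival and detection on the last occasion of a capture--recapture study \cite{cormack}.

For illustration, take $\tau=5$ years and annual rates $\lambda_{12}=0.4$, $\lambda_{21}=1$, $\lambda_{13}=0.05$ and $\lambda_{23}=0.15$, with half of all deaths unreported. Then $\epsilon(t)=e^{-2.35(5-t)}$ for $\kappa=1$, and $F_3(3)=0.0823$. Table~\ref{tab:hiv} gives the identified intervals. They are population values for these hypothetical rates, and the analyst is not assumed to know that the rates are constant.

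\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Information used & Lower endpoint & Upper endpoint\\
\midrule
First event only, reporting unrestricted & 0.0412 & 0.7408\\
Whole record, reporting unrestricted & 0.0412 & 0.1374\\
Whole record, $\kappa=1$ & 0.0823 & 0.0828\\
\bottomrule
\end{tabular}
\caption{Sharp bounds for $F_3(3)$ without validation data.}\label{tab:hiv}
\end{table}

\section{Discussion}\label{s:disc}

We have shown that the amount of outside information needed to correct a misclassified Markov process can be read from its diagram. When all transitions are recorded, it is one number for each nested pair. When errors depend on the state entered, even missed transitions can be recovered under two checkable properties of the graph. These conclusions use neither proportional hazards nor transportability.

They do use the Markov property, a known diagram and accurate event times. The Markov property has testable consequences: by \eqref{e:lik}, every cross-moment matrix between functions of the record before and after a fixed time has rank at most $k$. It deserves scrutiny in HIV care, where the chance of returning may depend on the length of the gap. Near the exceptional intensities excluded by C2, estimates can be imprecise. Our root-$n$ theory covers recorded transitions, an interior time window and finitely many covariate values. We have not proved efficiency or examined finite-sample performance. Estimation rates with missed transitions, including the setting of Theorem~\ref{t:hiv}, remain to be found.

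\section*{Appendix}

\subsection*{Regularity conditions}

An interval means a subinterval of $[0,\tau]$ of positive length.
\begin{itemize}
\item[C1.] Every state can be reached from state 1 along arrows. At most one state is absorbing, that is, has no outgoing arrow.
\item[C2.] On each arrow, $\lambda^j_{ab}$ is bounded away from zero. For each $j$, the functions $A^j_{ab}$, $(a,b,j)\in\mathcal E$, are linearly independent on every interval.
\item[C3.] In \eqref{e:dest}, the $\lambda_{ab}$, $(a,b)\in\mathcal T$, are positive and continuously differentiable, and the $\pi_{jb}$ are continuous. At each $t$, the vectors $(\pi_{1b},\ldots,\pi_{Jb})^T$, for the states $b$ that have a parent, are linearly independent.
\item[C4.] The functions $A_{ab}$, $(a,b)\in\mathcal T$, are linearly independent on every interval. A minor of $A(t)$ vanishes on an interval only if it vanishes for every matrix supported on $\mathcal T$.
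\end{itemize}
When labels name states, the independence in C3 follows from diagonal dominance if a recorded label is more often right than wrong.

C2 and C4 are generic. The map \eqref{e:A} is a homeomorphism on positive continuous arrays, and also on positive $C^1$ arrays. On each interval with rational endpoints the requirements are open and dense, so they hold simultaneously on a dense $G_\delta$ set. For constant intensities, $A^j_{ab}(t)=\lambda^j_{ab}e^{(\lambda_a-\lambda_b)(\tau-t)}$, and linear independence means that the relevant differences $\lambda_a-\lambda_b$ are distinct. Under C1 and without arrows $(a,a,j)$, C2 and C4 therefore also hold for almost all positive constant intensities. Some condition of this kind is needed: with one label and equal exit rates from all states, the record is a Poisson process whatever the destinations are.

\subsection*{Two lemmas}

Say that $(\alpha,B)$ has \emph{full rank} if, for every $t\in(0,\tau)$:
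\begin{itemize}
\item[R1.] $\alpha B(x)v=0$ for almost all records $x$ in $[0,t]$ implies $v=0$;
\item[R2.] $uB(y)\one=0$ for almost all records $y$ in $(t,\tau]$ implies $u=0$.
\end{itemize}
The first lemma is a time-inhomogeneous version of the similarity theorems in \cite{kienker,ito,ryden}. Its point is that $M$ does not depend on time.

\begin{lemma}\label{l:sim}
If $(\alpha,B)$ has full rank and $\tilde\alpha\tilde B(x)\one=\alpha B(x)\one$ almost everywhere, then there is an invertible constant matrix $M$ with $M\one=\one$, $\tilde\alpha=\alpha M^{-1}$ and $\tilde B^j=MB^jM^{-1}$ for $j\ge1$.
\end{lemma}

\begin{proof}
Take $0<s_0<\tau/2<s_1<\tau$. By R1, the row vectors $\int_Q\alpha B(x)\,d\mu$ span $\mathbb R^k$ as $Q$ ranges over any generating algebra of sets of records in $[0,s_0]$. So some vector $\phi$ of indicators makes the matrix $F$ of Section~\ref{s:est} invertible. By R2, some such $\psi$ makes $G$ invertible. Define $\tilde F,\tilde G$ with the same $\phi,\psi$.

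The measure $\mu$ factorizes over disjoint time intervals. Records with no event in $(s_0,s_1]$ give $FG=\tilde F\tilde G$. Thus $\tilde F,\tilde G$ are invertible, and we can put $M=\tilde F^{-1}F=\tilde GG^{-1}$. Records with one event in $(s_0,s_1]$ give $FB^j(t)G=\tilde F\tilde B^j(t)\tilde G$, so $\tilde B^j=MB^jM^{-1}$ on that interval. Records with no event after $s_0$ give $F\one=\tilde F\one$, and records with no event before $s_1$ give $\alpha G=\tilde\alpha\tilde G$. These are the other two identities. The first expression for $M$ does not involve $(s_1,\psi)$ and the second does not involve $(s_0,\phi)$. Hence $M$ is the same for all choices. Let $s_0\downarrow0$ and $s_1\uparrow\tau$.
\end{proof}

Let $V_j$ be the span of the $E_{ab}$ with $(a,b,j)\in\mathcal E$. The next factorization is close to the known description of the automorphisms of a structural matrix algebra \cite{coelho}. We prove it directly.

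\begin{lemma}\label{l:group}
An invertible matrix $M$ belongs to $\mathcal G$ if and only if
\begin{equation}\label{e:norm}
M\one=\one,\qquad e_1^TM\in\mathbb Re_1^T,\qquad MV_jM^{-1}\subseteq V_j\ \text{ for all }j .
\end{equation}
Hence $\mathcal G$ is a group. In the factorization $M=N_\eta P$, the diagonal entries of $N_\eta$ can be taken nonzero.
\end{lemma}

\begin{proof}
Let
\[
\mathcal N=\{X:\ e_1^TX\in\mathbb Re_1^T,\ \ XV_j\subseteq V_j\text{ and }V_jX\subseteq V_j\text{ for all }j\}.
\]
This is an algebra that contains the diagonal matrices. Since $E_{cc}XE_{dd}=X_{cd}E_{cd}$, it is spanned by the $E_{cd}$ that it contains. For $c\ne d$, the products $E_{ac}E_{cd}=E_{ad}$ and $E_{cd}E_{db}=E_{cb}$ show that $E_{cd}\in\mathcal N$ exactly when $(c,d)$ is nested. The $N_\eta$ are therefore the elements of $\mathcal N$ that fix $\one$. By the Cayley--Hamilton theorem, $\mathcal N$ contains the inverses of its invertible elements. It follows that every element of $\mathcal G$ satisfies \eqref{e:norm}.

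Conversely, assume \eqref{e:norm}. Comparing dimensions gives $MV_jM^{-1}=V_j$, and so $M\mathcal NM^{-1}=\mathcal N$. Some term in the expansion of $\det M$ is nonzero, so there is a permutation matrix $P$ for which $N=MP^{-1}$ has nonzero diagonal entries. As $P^{-1}E_{cc}P$ is diagonal, $NE_{cc}N^{-1}\in\mathcal N$. Consequently
\[
N^{-1}=\sum_cN_{cc}^{-1}E_{cc}\,(NE_{cc}N^{-1})\in\mathcal N,
\]
where $N_{cc}^{-1}$ is the reciprocal of $N_{cc}$. Thus $N\in\mathcal N$ and $N\one=\one$. Finally, $P=N^{-1}M$ fixes state 1 and preserves each $V_j$ under conjugation, so it is a symmetry.
\end{proof}

\subsection*{Proof of Theorem~\ref{t:main}}

Here $B^j=A^j$ and $\alpha=e_1^T/h_1(0)$. By C2, for every arrow $(a,b,j)$ and every interval there is a bounded function $f$, supported in that interval, with
\begin{equation}\label{e:dual}
\int f(t)A^j(t)\,dt=E_{ab}.
\end{equation}
Let $v$ be as in R1. Follow a path of arrows from 1 to $b$, and choose the functions in \eqref{e:dual} on successive disjoint subintervals of $[0,t]$. Integrating $\alpha B(x)v=0$ against their product gives $v_b=0$. So R1 holds. For $u$ as in R2, records with one event give $uE_{ab}\one=u_a=0$ for every nonabsorbing $a$. The empty record gives $u\one=0$, so $u=0$ by C1.

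For an equivalent model, Lemma~\ref{l:sim} now gives $\tilde A^j=MA^jM^{-1}$, with $M\one=\one$ and $e_1^TM\in\mathbb Re_1^T$. Since $\tilde A^j(t)\in V_j$, \eqref{e:dual} implies $MV_jM^{-1}\subseteq V_j$. By Lemma~\ref{l:group}, $M^{-1}=N_\eta P$, which proves \eqref{e:orbit}.

Conversely, the matrices in \eqref{e:orbit} lie in $V_j$. If they are nonnegative, they define a model through \eqref{e:A}. This is the case for small $\eta$, because the entries of $A^j$ on arrows are bounded and bounded away from zero. Since $N_\eta\one=\one$ and $e_1^TN_\eta=e_1^T$, this model has $\tilde h=N_\eta^{-1}h$, $\tilde h_1=h_1$ and $\tilde\rho=\rho N_\eta$. It is equivalent to the true model by \eqref{e:lik}.

If $\eta$ and $\eta'$ give the same model, then $X=N_{\eta'}N_\eta^{-1}$ commutes with $E_{ab}$ for every arrow, by \eqref{e:dual}. So $e_a^TX=e_a^T$ implies $e_b^TX=e_a^TE_{ab}X=e_b^T$. Starting from state 1 and using C1, we obtain $X=I$ and $\eta=\eta'$. As there are finitely many symmetries, (a) follows.

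If $b$ belongs to no nested pair, row $b$ and column $b$ of $N_\eta$ are those of $I$, so $\tilde p_b=\rho_bh_b=p_b$. If $(c,d)$ is nested and only $\eta_{cd}$ is nonzero, then
\[
\tilde p_c=p_c+\eta_{cd}\rho_ch_d,\qquad \tilde p_d=p_d-\eta_{cd}\rho_ch_d .
\]
Since $\rho_c(t)>0$ for $t>0$, this proves (b). \qed

\subsection*{Proof of Theorem~\ref{t:missed}}

In the destination model $A^j=A\diag(\pi_{j1},\ldots,\pi_{jk})$. Let $\mathcal P$ be the set of states that have a parent. It contains every state except possibly 1, and $Ae_b=0$ for $b\notin\mathcal P$.

\emph{Step 1: full rank.} Let $v$ be as in R1. Fix the last event $(s,j)$ and integrate over the earlier ones. By \eqref{e:int}, $\rho(s)A^j(s)\Psi(s)v=0$ for almost all $s<t$ and all $j\ge1$. For $b\in\mathcal P$, C3 gives $(\rho A)_b(\Psi v)_b=0$, and $(\rho A)_b>0$. By continuity, $(\Psi(0)v)_b=0$. The empty record gives the same for $b=1$, so $v=0$.

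Let $u$ be as in R2, and put $u(s)=u\Psi(s)^{-1}$. Fixing the first event and integrating over the later ones gives $u(s)A^j(s)h(s)=0$ for almost all $s>t$ and all $j\ge1$. By C3, $u(s)A(s)=0$. Then $u'(s)=u(s)A^0(s)=0$, so $u(s)=u(\tau)=u$ on $(t,\tau]$. Now C4 gives $u_a=0$ for every nonabsorbing $a$, and $u\one=0$ completes R2.

\emph{Step 2: the transformation.} Take an equivalent destination model and the matrix $M$ of Lemma~\ref{l:sim}. The invertible Lipschitz function $W(t)=\Psi(t)M^{-1}\tilde\Psi(t)^{-1}$ satisfies $W(\tau)\one=\one$, $e_1^TW(0)\in\mathbb Re_1^T$ and, almost everywhere,
\begin{equation}\label{e:W}
W\tilde A^j=A^jW\quad(j\ge1),\qquad W'=W\tilde A^0-A^0W .
\end{equation}
Column $b$ of the first equation reads
\[
\sum_{c\in\mathcal P}\pi_{jc}W_{cb}\,Ae_c=\tilde\pi_{jb}\,W\tilde Ae_b,\qquad j=1,\ldots,J.
\]
By C3 we can take linear combinations over $j$ that isolate each $c$. Hence, almost everywhere,
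\begin{equation}\label{e:line}
W_{cb}\,Ae_c\in\mathbb R\,W\tilde Ae_b\qquad\text{for all }c\in\mathcal P\text{ and all }b.
\end{equation}
If $1\notin\mathcal P$, then $\tilde Ae_1=0$, so $W_{c1}=0$ for $c\ne1$, and \eqref{e:W} shows that $We_1$ is constant. In either case the submatrix $W_*=(W_{cb})_{c,b\in\mathcal P}$ is invertible.

Partition $\mathcal P$ into classes of twins, a state without a twin forming its own class. Within a class the columns $Ae_c$ are proportional. If $c,d$ lie in different classes, they have parents $a\ne a'$, respectively. By C4 the corresponding $2\times2$ minor of $A$ is nonzero on an open dense set. So \eqref{e:line} and continuity give $W_{cb}W_{db}\equiv0$. Column $b$ of $W_*$ is therefore supported in a single class $T(b)$. This class is locally constant in $t$, and hence constant. Invertibility implies that each class $T$ equals $T(b)$ for exactly $|T|$ states $b$.

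Fix $b\in\mathcal P$ and $c\in T(b)$. By \eqref{e:line}, $W\tilde Ae_b$ is a nonzero multiple of $Ae_c$. Both $W\tilde A^0e_b$ and $A^0We_b$ are then multiples of $Ae_c$, so
\[
W'e_b=\gamma_b(t)\,Ae_c
\]
for a scalar function $\gamma_b$. No parent of $c$ lies in $T(b)$, since no state is its own parent. If $c$ has a parent $a\in\mathcal P$, it follows that $W_{ab}\equiv0$ while $A_{ac}>0$, and so $\gamma_b=0$. Otherwise $T(b)=D$ and $Ae_c$ is a multiple of $e_1$. Thus $W$ is constant, except possibly for the entries $W_{1b}$ with $T(b)=D$.

\emph{Step 3: under (ii), $W$ is constant.} We may assume that $D\ne\emptyset$, so $1\notin\mathcal P$. The row vector $z=(W_{1b})_{b\in\mathcal P}$ vanishes at $t=0$, and $z_b\equiv0$ unless $T(b)=D$. The first row of $W^{-1}$ is $(1,y)/W_{11}$, where $y=-zW_*^{-1}$. By the block structure of $W_*$, $y$ is supported on $D$.

Let $\mathcal O=\mathcal P\setminus\Out(1)$, which is a union of classes. For $b\in\mathcal O$ we have $\tilde A_{1b}=0$. As $\tilde Ae_b$ is a nonzero multiple of $W^{-1}Ae_c$ for $c\in T(b)$,
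\[
A_{1c}(t)+\sum_{d\in D}y_d(t)A_{dc}(t)=0
\]
for almost all $t$, and by continuity for all $t$. At $t=0$ this gives $A_{1c}(0)=0$, so $T(b)\subseteq\mathcal O$. Each class $T$ is used exactly $|T|$ times, so the classes $T(b)$, $b\in\mathcal O$, cover $\mathcal O$. Therefore $\sum_{d\in D}y_dA_{dc}=0$ for every $c\in\mathcal O$. By (ii) and C4, the matrix $(A_{dc})_{d\in D,c\in\mathcal O}$ has full row rank on a dense set of times. Hence $y\equiv0$ and $z\equiv0$. If the model imposes $\pi_{0b}\equiv0$, then $W=M^{-1}$ is constant without (ii).

\emph{Step 4: under (i), a constant $W$ is a symmetry.} Now \eqref{e:W} gives $\tilde A^j=W^{-1}A^jW$ for all $j\ge0$. Sum over $j$ and use C4. Lemma~\ref{l:group}, applied to $\mathcal T$ with a single label, gives $W=NP$, where $P$ is a symmetry and $N=N_\eta$ has nonzero diagonal entries. Suppose that $N_{cd}\ne0$ for some $c\ne d$. Then $(c,d)$ is nested, so $c\neq1$, both states lie in $\mathcal P$, and $\Out(d)\subseteq\Out(c)$. Column $d$ of $N$ is a column of $W$ with nonzero entries in rows $c$ and $d$. By Step 2 these states are twins, contrary to (i). So $N=I$ and $W=P$.

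\emph{Step 5: failure of (i).} Let $c,d$ violate (i). Put $N=I+\eta(E_{cc}-E_{cd})$, with $\eta<0$ small, and $\tilde A^j=N^{-1}A^jN$ for $j\ge0$. For $b\notin\{c,d\}$ we have $\tilde A^je_b=\pi_{jb}N^{-1}Ae_b$, which is nonnegative and supported on $\In(b)$. Columns $c$ and $d$ are nonnegative and supported on the one common parent, so \eqref{e:dest} places no restriction on them. This is a destination model. It has $\tilde\Psi=N^{-1}\Psi N$ and $\tilde h=N^{-1}h$, so it is equivalent to the true one. As in the proof of Theorem~\ref{t:main}, different values of $\eta$ give different models. The construction preserves $A^0=0$.

\emph{Step 6: failure of (ii).} In this case $(A_{dc})_{d\in D,c\in\mathcal O}$ has rank less than $|D|$ at every time, since a nonzero term in a minor of order $|D|$ would be an assignment as in (ii). On some open interval the rank is constant and there is a nonvanishing $C^1$ left null vector. Multiply it by any $C^1$ function with compact support in that interval and small $C^1$ norm. Extend the result by zeros to a row vector $y(t)$ of length $k$. Put
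\[
R=I+e_1y,\qquad \tilde A^j=RA^j\quad(j\ge1),\qquad \tilde A^0=RA^0-e_1y' .
\]
The matrix $RA$ is nonnegative and supported on $\mathcal T$. For $b\notin D$ we have $\tilde A^je_b=\pi_{jb}RAe_b$ for all $j$. For $b\in D$, which has one parent, the only change is $\tilde A^0_{1b}=A^0_{1b}-y_b'\ge0$. So this is a destination model, and different functions $y$ give different models. From $A^je_1=0$ and $ye_1=0$ we get $\tilde\Psi=R\Psi$ and $\tilde B^j=B^j$. Since $R(0)=I$, the two densities in \eqref{e:lik} are proportional and therefore equal. \qed

\subsection*{Proof of Theorem~\ref{t:est}}

By R1 and R2, as in the proof of Lemma~\ref{l:sim}, some listed pair $(\phi,\psi)$ has nonsingular $H$. All pairs before the first such pair have $\det\hat H=O_p(n^{-1/2})$. That first pair is therefore selected with probability tending to one, and we treat it as fixed.

The functions averaged in \eqref{e:mom} are fixed bounded functions multiplied by indicators that are monotone in $t$. They form a Donsker class. The sample moments thus have uniform errors $O_p(n^{-1/2})$, with a joint Gaussian limit. On compact sets of invertible matrices, $\hat g-g$ and its first two derivatives in $W$ are also $O_p(n^{-1/2})$.

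\emph{The zeros of $g$.} For $W=MF^{-1}$, \eqref{e:mom} gives
\begin{equation}\label{e:WM}
\bA^j_W=M\bA^jM^{-1},\qquad h_W=Mh,\qquad\rho_W=\rho M^{-1}.
\end{equation}
By C2 the matrices $\bA^j(t)$ span $V_j$. So $g(W)=0$ is equivalent to \eqref{e:norm}, and the zero set is $\mathcal W=\mathcal GF^{-1}$.

Suppose that the derivative $\dot g(W)$ at $W\in\mathcal W$ annihilates the direction $XW$. Then $X\one=0$, $e_1^TX\in\mathbb Re_1^T$, and $XE_{ab}-E_{ab}X\in V_j$ for every arrow $(a,b,j)$. The $(c,b)$ entry of this commutator is $X_{ca}$ for $c\ne a$, and its $(a,d)$ entry is $-X_{bd}$ for $d\ne b$. Hence $XE_{ab}$ and $E_{ab}X$ both lie in $V_j$. We conclude that $X$ belongs to $\mathcal N_0=\{X\in\mathcal N:X\one=0\}$.

\emph{An error bound.} For each compact set $\mathcal K$ of invertible matrices there is $c_0>0$ with
\begin{equation}\label{e:eb}
\|g(W)\|\ge c_0\dist(W,\mathcal W),\qquad W\in\mathcal K .
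\end{equation}
Otherwise, take $W_i\in\mathcal K\setminus\mathcal W$ with $\|g(W_i)\|/\dist(W_i,\mathcal W)\to0$. Along a subsequence, $W_i\to W\in\mathcal W$. For large $i$ there is a nearest point $W_i^*\in\mathcal W$, and we may assume that $(W_i-W_i^*)/\|W_i-W_i^*\|\to\Delta$. Taylor expansion gives $\dot g(W)\Delta=0$, so $\Delta\in\mathcal N_0W$. However, $(I+X)W_i^*\in\mathcal W$ for small $X\in\mathcal N_0$. Thus $W_i-W_i^*$ is orthogonal to $\mathcal N_0W_i^*$, and $\Delta$ is orthogonal to $\mathcal N_0W$. This contradicts $\|\Delta\|=1$.

\emph{Part (a).} The criterion in Algorithm~\ref{a:est} has compact sublevel sets, so $\hat W$ exists. Comparison with $F^{-1}$ gives
\[
\|\hat W\|^2+\|\hat W^{-1}\|^2\le\|F^{-1}\|^2+\|F\|^2+o_p(1),\qquad \|\hat g(\hat W)\|=o_p(1).
\]
So $\hat W$ lies in a fixed compact set with probability tending to one. By \eqref{e:eb}, $\delta_n=\dist(\hat W,\mathcal W)=o_p(1)$, and there is then a nearest point $M_nF^{-1}\in\mathcal W$ in a slightly larger compact set. The penalty is Lipschitz there. Comparing the criterion at $\hat W$ and at this point gives
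\[
c_0^2\delta_n^2\le2\|\hat g(\hat W)\|^2+O_p(n^{-1})\le O_p(n^{-1})+O(n^{-3/4})\,\delta_n .
\]
Hence $\delta_n=O_p(n^{-1/2})$. Part (a) follows from \eqref{e:WM} and the calculation for Theorem~\ref{t:main}(b).

\emph{Part (b).} Now $\mathcal G$ consists of the symmetries, under which the criterion is invariant. After renaming, $\hat W-F^{-1}=O_p(n^{-1/2})$. Since $\mathcal N_0=\{0\}$, the derivative $\dot g=\dot g(F^{-1})$ is injective. The penalty contributes $O_p(n^{-3/4})$ to the first-order condition. Expanding that condition yields
\[
\hat W-F^{-1}=-(\dot g^*\dot g)^{-1}\dot g^*\hat g(F^{-1})+o_p(n^{-1/2}),
\]
where $\dot g^*$ is the adjoint. The errors of $\hat\bA^j$, $\hat h$, $\hat\rho$ and $\hat p$ are therefore, up to $o_p(n^{-1/2})$, a fixed bounded linear function of the errors of the sample moments.

On c\`adl\`ag functions, the map $(f,a)\mapsto\int_{(s_0,\cdot]}f\,da$, with the variation of $a$ bounded by a constant, is Hadamard differentiable wherever $f$ has bounded variation \cite[Lemma 3.9.17]{vw}. Here $h_b/h_a$ is Lipschitz, and the variation of $\hat\bA^j$ is bounded by a constant with probability tending to one. So $\hat\Lambda$ has a linear expansion too, and weak convergence follows. These arguments use only the bound on the variation and the weak convergence of the normalized moment errors. They therefore give the same expansions for bootstrap moments. Subtracting the two expansions, and using consistency of the bootstrap for bounded Donsker classes \cite[Theorem 3.6.1]{vw}, proves the last claim. \qed

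\subsection*{Proof of Theorem~\ref{t:hiv}}

At time zero, and after each label $\mathsf r$, the subject is in state 1, and the next recorded event has hazards $\lambda^{\mathsf g}$ and $\lambda_{13}^{\mathsf d}$. Nothing follows a label $\mathsf d$. After a label $\mathsf g$ at time $s$, the next recorded event is $(t,\mathsf r)$ or $(t,\mathsf d)$ with respective densities
\begin{equation}\label{e:ker}
\frac{\theta(s)}{h_2(s)}\,h_2(t)\lambda_{21}(t),\qquad \frac{\theta(s)}{h_2(s)}\,h_2(t)\lambda_{23}^{\mathsf d}(t),\qquad s<t .
\end{equation}
These four functions determine the law of the record, and the first two recorded events determine them.

The first density in \eqref{e:ker} is a positive product on $\{s<t\}$, so its two factors are determined up to one constant. For an equivalent model, write $\tilde\theta/\tilde h_2=c\,\theta/h_2$ with $c>0$, and put
\[
u=c\,\tilde h_2,\qquad \Gamma(t)=\int_t^\tau(\lambda_{21}+\lambda_{23}^{\mathsf d})h_2,\qquad w=u-\Gamma .
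\]
Equality of the densities, together with $\tilde\lambda_2=-u'/u$, gives
\begin{equation}\label{e:fam}
\tilde\theta=\frac{\theta u}{h_2},\qquad \tilde\lambda_{21}=\frac{\lambda_{21}h_2}{u},\qquad
\tilde\lambda_{23}^{\mathsf d}=\frac{\lambda_{23}^{\mathsf d}h_2}{u},\qquad \tilde\lambda_{23}^0=-\frac{w'}{u}.
\end{equation}
Thus $w$ is Lipschitz and nonincreasing, $w(\tau)>0$, and $w\le\bar w:=h_2/\theta-\Gamma$. Conversely, any such $w$ defines through \eqref{e:fam} an equivalent model, with $\tilde\lambda_{12}=\tilde\theta\lambda^{\mathsf g}$, $\tilde\lambda_{13}^{\mathsf g}=(1-\tilde\theta)\lambda^{\mathsf g}$ and $\tilde\lambda_{13}^{\mathsf d}=\lambda_{13}^{\mathsf d}$.

\emph{Part (a).} The admissible functions $w$ form a convex set, and $\tilde F_3(t)$ is affine and nonincreasing in $w$. The function $\bar w$ is Lipschitz, and $\bar w\ge h_2-\Gamma\ge1$. The largest admissible function is therefore $\min_{v\le s}\bar w(v)$, and the infimum is zero, approached by constants. Since $q(v,s)=\theta(v)\Gamma(s)/h_2(v)$, substituting these two functions in $\tilde\theta=\theta(\Gamma+w)/h_2$ gives $\theta^+$ and $\theta^-$.

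\emph{Part (b).} By \eqref{e:fam}, the restriction on the odds is equivalent to
\[
-w'=\kappa\,\frac{\lambda_{12}\lambda_{23}^{\mathsf d}}{\lambda_{13}^{\mathsf d}}\,(\bar w-w).
\]
The true model corresponds to the solution $w_0=h_2-\Gamma$, with $w_0(\tau)=1$. The general solution is
\[
w(t)=w_0(t)+\eta\exp\Big(-\int_t^\tau\kappa\lambda_{12}\lambda_{23}^{\mathsf d}/\lambda_{13}^{\mathsf d}\Big),
\]
for which $\tilde\theta=\theta(1+\eta\epsilon)$. The requirement $w(\tau)>0$ is $\eta>-1$, and $w\le\bar w$ is $\eta\le\eta^*$. The differential equation then makes $w$ nonincreasing. Finally,
\[
\tilde F_3(t)=F_3(t)-\eta\int_0^tS\lambda_{12}\epsilon .
\]
The bound on the length follows because $\epsilon$ is increasing, $\int_0^tS\lambda_{12}\le1$, and $1+\eta^*\le1/\theta(\tau)$. \qed

\end{document}
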